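# An Exact Growth Condition for the Robust Stability of Adaptive Systems with Deadzones

Claude

*Autonomous unpublished manuscript*

## Abstract

Karafyllis and Krstic gave sufficient Lyapunov conditions for a system with one deadzone-adapted gain to have bounded solutions and to approach its deadzone under bounded disturbances of arbitrary size. The perturbation term in their dissipation inequality does not depend on the plant state. We allow this term to grow with the state. We also allow general update laws, several gains with separate deadzones, and stable dynamics that are not adapted.

We find an explicit growth condition that is necessary and sufficient for all systems obeying the resulting inequalities to have bounded solutions under bounded inputs. For one gain the equivalence needs no further assumption. For several gains it is proved under a regularity assumption on the ratio of dissipation to coupling. Every eventually monotone ratio satisfies this assumption, and a counterexample shows that it cannot be deleted. Under the same assumptions, the growth condition gives practical input-to-output stability and a uniform, sharp bound on the peaks outside the deadzone.

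## Table of Contents

1) Introduction
2) Systems with Deadzones and the Growth Condition
3) Proving Stability Properties for Systems with Deadzones
4) The Need of the Growth Condition
5) Exact Thresholds in Adaptive Control

Notes and comments

**Notation.**

∗ $\mathbb R_+=[0,+\infty)$ and $x^+=\max(x,0)$. The Euclidean norm is $|\cdot|$, and a prime denotes transposition.

∗ $K_\infty$ and $KL$ are the usual classes of comparison functions. A function on $\mathbb R_+$ is positive definite if it is zero at $0$ and positive elsewhere.

∗ $L^\infty(\mathbb R_+;D)$ consists of the measurable, essentially bounded inputs with values in $D$, with norm $\|\cdot\|_\infty$. Upper limits of inputs are essential upper limits.

∗ Right-hand sides of differential equations are continuous, and locally Lipschitz in the state uniformly for bounded inputs. For a $C^1$ function $V$ of the state, $\dot V$ is its derivative along the system. We write $V(t)$ for its value on a solution.

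∗ $F\asymp G$ means that $F/G$ stays between two positive constants for large arguments.

# 1) Introduction

Deadzone-Adapted Disturbance Suppression (DADS) control [2, 3] leads to closed-loop systems of the form

$$\dot\xi=f(\xi,z,\theta,d),\qquad \dot z=\Gamma\exp(-z)\big(V(\xi,z)-\varepsilon\big)^+, \tag{1}$$

where $\xi$ is the plant state, $\exp(z)$ is an adaptive gain, $\theta$ and $d$ are bounded inputs, and $\Gamma,\varepsilon>0$. The basic analysis tool for (1) is Theorem 8 of Karafyllis and Krstic [1]. It assumes that $V$ is $C^1$ and positive definite in $\xi$, that its sublevel sets are bounded when $z$ is restricted to a bounded set, and that

$$\dot V\le-\rho(V)+\chi(|d|,|\theta|,\exp(z)),\qquad \chi(s_1,s_2,s_3)=a\,\frac{s_1^2+\big((s_2-b-\lambda(s_3))^+\big)^2}{1+\kappa(s_3)}. \tag{2}$$

Here $a>0$, $b\ge0$ and $\rho,\kappa,\lambda\in K_\infty$, and $\rho$ has a positive linear lower bound near zero.

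The theorem gives three properties. The first is practical Input-to-Output Stability (p-IOS) for the output $V$. The second is a bound on the state that is uniform over bounded initial conditions and inputs (p-UBIBS). The third is $\limsup_{t\to+\infty}V(t)\le\varepsilon$, the zero practical Output Asymptotic Gain property (zero p-OAG).

Inequality (2) already keeps $V$ bounded, however slowly the gain grows. In applications this is arranged by nonlinear damping. If the perturbation can outgrow the dissipation, boundedness depends on whether the gain rises fast enough to stop the state. In an interconnection there is a second difficulty: one gain can remain small while another becomes large.

This paper determines how fast the adaptation must be. The results are the following.

i) An explicit growth condition (G) implies all three properties for one gain, and for any finite number of gains under a regularity assumption (R). No small-gain condition is imposed on the interconnection (Theorem 1).

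ii) Under the same assumptions, convergence to the deadzone is strengthened to a summability estimate that is uniform over bounded initial conditions and inputs (Theorem 1). The summability cannot be improved (Proposition 1).

iii) If (G) fails, some system obeying the same inequalities diverges under a constant input (Theorem 2). For two gains, (R) cannot be omitted (Example 1).

Theorem 8 in [1] corresponds to one gain and a constant coupling function. We recover it without the linear lower bound on $\rho$ and with stronger conclusions (Corollary 1). Throughout, necessity refers to the class of all systems obeying given inequalities. An individual system can behave better than its inequalities indicate.

# 2) Systems with Deadzones and the Growth Condition

Fix an integer $N\ge1$, constants $\varepsilon,\Gamma_1,\dots,\Gamma_N>0$, and the following functions. Together these are called the *data*.

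- The *update rate* $\varphi:\mathbb R_+\to\mathbb R_+$ is locally Lipschitz and non-decreasing, and it vanishes exactly on $[0,\varepsilon]$.
- The *dissipation* $\rho$ and the *coupling* $g$ belong to $C^0(\mathbb R_+;\mathbb R_+)$ and are positive on $(0,+\infty)$. The function $g$ is non-decreasing.
- The functions $\alpha,\Lambda\in C^0(\mathbb R_+;(0,+\infty))$ describe the action of a gain. The function $\Lambda$ is non-decreasing and unbounded, and $\omega:=\inf_{k\ge0}\alpha(k)\Lambda(k)>0$.

We study the system

$$\dot\xi=f(\xi,z,d),\qquad \dot z_i=\Gamma_i\exp(-z_i)\,\varphi(V_i(\xi,z)),\quad i=1,\dots,N, \tag{3}$$

where $(\xi,z)\in\mathbb R^n\times\mathbb R^N$ and $V_i\in C^1(\mathbb R^n\times\mathbb R^N;\mathbb R_+)$. The input $d$ takes values in a closed set $D\subseteq\mathbb R^l$ and includes any unknown parameters. The gains $k_i:=\exp(z_i)$ satisfy $\dot k_i=\Gamma_i\varphi(V_i)$.

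System (3) is called *admissible* for the data if there are $V_0\in C^1(\mathbb R^n\times\mathbb R^N;\mathbb R_+)$, a non-decreasing $\mu\in C^0(\mathbb R_+;\mathbb R_+)$ and a continuous, positive definite $\rho_0$ such that the following hold with $U:=\max(V_0,V_1,\dots,V_N)$.

**(A1)** For each $M>0$, the set $\{(\xi,z):|z|\le M,\ U(\xi,z)\le M\}$ is bounded.

**(A2)** For all $(\xi,z,d)$ and $i=1,\dots,N$,

$$V_i>\varepsilon\ \Rightarrow\ \dot V_i\le\alpha(k_i)\big(\mu(|d|)\,g(U)-\Lambda(k_i)\rho(V_i)\big). \tag{4}$$

**(A3)** For all $(\xi,z,d)$,

$$V_0>\max\big(V_1,\dots,V_N,\mu(|d|)\big)\ \Rightarrow\ \dot V_0\le-\rho_0(V_0). \tag{5}$$

The function $V_0$ is a suitably scaled input-to-state Lyapunov function for dynamics that are not adapted. If there are none, take $V_0\equiv0$. The choice $\alpha=1/\Lambda$ gives inequalities like (2), in which the gain attenuates the perturbation. The choice $\alpha\equiv1$ describes classical high-gain feedback, in which the gain strengthens the dissipation.

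Define

$$h(r)=\frac{\rho(r)}{g(r)},\qquad E(r)=\int_\varepsilon^r\frac{\varphi(v)}{g(v)}\,dv,\qquad J(x)=\int_{\{k\ge0\,:\,\Lambda(k)<x\}}\alpha(k)\,dk,\qquad \Phi(r)=\int_0^r\varphi(v)\,dv, \tag{6}$$

where $h$ and $E$ are considered on $[\varepsilon,+\infty)$. The growth condition is

$$\liminf_{r\to+\infty}\frac{J\big(s/h(r)\big)}{E(r)}=0\qquad\text{for every }s>0. \tag{G}$$

Up to constant factors, $E(r)$ is the amount of adaptation triggered by a climb to the level $r$. The number $J(s/h(r))$ is the amount after which a subsystem can no longer push the largest $V_i$ above that level. Condition (G) asks that the first amount dominate the second along some sequence of levels.

For $N\ge2$ we also use the following regularity assumption.

**(R)** There is $c>0$ such that $h(r_1)\ge c\min(1,h(r_2))$ whenever $\varepsilon\le r_1\le r_2$.

Since $h$ is continuous and positive, (R) holds if $h$ is bounded away from zero or is monotone for large arguments.

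# 3) Proving Stability Properties for Systems with Deadzones

**Theorem 1 (Lyapunov conditions for interconnected systems with deadzones):** *Assume that (G) holds, and that either $N=1$ or (R) holds. Let (3) be admissible. Then there are $\beta\in K_\infty$, non-decreasing functions $\gamma,C\in C^0(\mathbb R_+;\mathbb R_+)$ and a continuous function $B$ with the following property.*

*For every initial state and every $d\in L^\infty(\mathbb R_+;D)$, the solution exists on $\mathbb R_+$. With $R:=\max\big(\varepsilon+1,\,U(0),\,\mu(\|d\|_\infty)\big)$, it satisfies, for all $t\ge0$ and $i=1,\dots,N$,*

$$\limsup_{t\to+\infty}V_i(t)\le\varepsilon,\qquad \sum_{j=0}^{\infty}\ \max_{j\le\tau\le j+1}\Phi(V_i(\tau))\le C(R), \tag{7}$$

$$U(t)\le\exp(-t)\,\beta(U(0))+\gamma(\|d\|_\infty), \tag{8}$$

$$0\le k_i(t)-k_i(0)\le C(R), \tag{9}$$

$$|\xi(t)|+|z(t)|\le B\big(\xi(0),z(0),\|d\|_\infty\big). \tag{10}$$

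*Put $L_j=\limsup_{t\to+\infty}V_j(t)$ for $j=0,\dots,N$ and $L_d=\limsup_{t\to+\infty}|d(t)|$. Then*

$$L_0\le\max\big(L_1,\dots,L_N,\mu(L_d)\big). \tag{11}$$

*If, for some $i\ge1$, the inequality in (4) holds whenever $V_i>0$, then either $L_i=0$ or*

$$\Lambda\Big(\lim_{t\to+\infty}k_i(t)\Big)\,\rho(L_i)\le\mu(L_d)\,g\big(\max(L_0,\dots,L_N)\big). \tag{12}$$

**Discussion of Theorem 1:** Estimates (7), (8) and (10) give the zero p-OAG property for $V_1,\dots,V_N$, the p-IOS property for $U$, and the p-UBIBS property. By (7), for each $\eta>0$ the value $V_i$ can reach $\varepsilon+\eta$ in at most $C(R)/\Phi(\varepsilon+\eta)$ of the intervals $[j,j+1]$. The bounds in (7)–(9) depend on the initial gains only through $U(0)$.

The function $\mu$, which measures the strength of the interconnection, does not appear in (G). If $\mu(0)=0$ and the inequality in (4) holds whenever $V_i>0$, for every $i$, then (11) and (12) give $U(t)\to0$ for every vanishing input.

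We repeatedly use an elementary fact. If $v$ is absolutely continuous on $[t_0,t_1]$, $\eta\ge0$, and $\dot v\le-\eta$ a.e. on $\{v>\ell\}$, then

$$v(t_1)\le\max\big(\ell,\ v(t_0)-\eta(t_1-t_0)\big). \tag{13}$$

Indeed, $v$ cannot rise from $\ell$ to a larger value. So $v(t_1)>\ell$ forces $v>\ell$ on the whole interval, and (13) follows by integration.

The main work is done in the next lemma, which concerns signals only.

**Lemma 1:** *Assume that (G) holds, and that either $N=1$ or (R) holds. There is a continuous, non-decreasing $C:\mathbb R_+\to[1,+\infty)$, depending only on the data, with the following property.*

*Let $R>\varepsilon$ and $T\in(0,+\infty]$. For $i=1,\dots,N$, let $v_i,k_i:[0,T)\to\mathbb R_+$ be locally absolutely continuous with $v_i(0)\le R$. Put*

$$M(t)=\max\Big(R,\ \max_{1\le i\le N}\ \max_{0\le\tau\le t}v_i(\tau)\Big),$$

*and suppose that, for every $i$ and almost every $t$,*

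$$\dot k_i=\Gamma_i\varphi(v_i),\qquad v_i>\varepsilon\ \Rightarrow\ \dot v_i\le\alpha(k_i)\big(Rg(M)-\Lambda(k_i)\rho(v_i)\big). \tag{14}$$

*Then $M(t)\le C(R)$ and $k_i(t)-k_i(0)\le C(R)$ on $[0,T)$. If $T=+\infty$, then also $\sum_{j\ge0}\max_{[j,j+1]}\Phi(v_i)\le C(R)$.*

**Proof:** The hypotheses remain true when $R$ is increased. It therefore suffices to find, for each $R$, a finite bound $C_R$ independent of the signals. We then take any continuous, non-decreasing $C\ge1$ with $C(R)\ge C_{\lceil R\rceil}$ for $R>\varepsilon$. Put $\Gamma=\min_i\Gamma_i$.

*Step 1: a bound on $M$.* For $t_1\le t_2$ we have $0\le M(t_2)-M(t_1)\le\sum_i\int_{t_1}^{t_2}|\dot v_i|\,dt$. Hence $M$ is locally absolutely continuous.

Call $t>0$ a *record time* if $M$ and all $v_i$ are differentiable at $t$, (14) holds at $t$, and $\dot M(t)>0$. At almost every other time, $\dot M=0$.

At a record time there is an index $i$ with $v_i(t)=M(t)$, since otherwise $M$ would be constant immediately after $t$. The non-negative function $M-v_i$ has a minimum at $t$, so $\dot v_i(t)=\dot M(t)$. Therefore

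$$0<\dot M\le\alpha(k_i)\big(Rg(M)-\Lambda(k_i)\rho(M)\big).$$

Since $\varphi(M)=\dot k_i/\Gamma_i$ at this time, this index satisfies

$$\Lambda(k_i(t))<\frac{R}{h(M(t))},\qquad \frac{d}{dt}E(M(t))\le\frac R\Gamma\,\alpha(k_i(t))\,\dot k_i(t). \tag{15}$$

Suppose that $M$ reaches a level $r>R$, and let $t_r$ be the first time it does so. Record times accumulate at $t_r$ from the left, because $M<r$ before $t_r$. One index occurs along a sequence of these times tending to $t_r$. Passing to the limit in (15) gives, for that index,

$$\Lambda(0)\le\Lambda(k_i(t_r))\le R/h(r). \tag{16}$$

*Case 1: $h$ is unbounded.* Choose $r>R$ with $h(r)>R/\Lambda(0)$. By (16), this level is never reached.

*Case 2: $h\le H$ for some $H\ge1$.* There is $s>0$, depending only on $R$ and the data, such that at every record time $t<t_r$ the index in (15) satisfies

$$\Lambda(k_i(t))<s/h(r). \tag{17}$$

If $N=1$, this follows from (16) and the monotonicity of $k_1$, with $s=2R$. If (R) holds, then $h(M(t))\ge c\,h(r)/H$, and it follows from (15) with $s=RH/c$.

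Thus, a.e. on $[0,t_r]$,

$$\frac{d}{dt}E(M)\le\frac R\Gamma\sum_{i=1}^N\alpha(k_i)\,\dot k_i\,\mathbf 1_{\{\Lambda(k_i)<s/h(r)\}}.$$

Each $k_i$ is non-negative, non-decreasing and $C^1$. By a change of variables, each term of the sum has integral at most $J(s/h(r))$. Hence every level $r>R$ that is reached satisfies

$$E(r)-E(R)\le\frac{NR}{\Gamma}\,J\big(s/h(r)\big). \tag{18}$$

For $s_1=2H\Lambda(0)$ we have $J(s_1/h(r))\ge J(2\Lambda(0))>0$ for all $r\ge\varepsilon$. So (G) forces $E(r)\to+\infty$. Applying (G) again, now with $s$, we find $r>R$ such that

$$E(r)>2E(R),\qquad J\big(s/h(r)\big)<\frac{\Gamma}{2NR}\,E(r).$$

This level violates (18) and is never reached.

In both cases $M\le P$ on $[0,T)$, where $P$ depends only on $R$ and the data.

*Step 2: a bound on the gains.* Let $\rho_*=\min_{[\varepsilon,P]}\rho>0$. Choose $\bar k\ge0$ with $\Lambda(\bar k)\rho_*\ge2Rg(P)$, and put $S=Rg(P)\max_{[0,\bar k]}\alpha$.

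Almost everywhere on $\{v_i>\varepsilon\}$, (14) gives $\dot v_i\le S$ if $k_i\le\bar k$, and $\dot v_i\le-\omega\rho_*/2$ if $k_i\ge\bar k$. Multiply by $\varphi(v_i)$, which vanishes when $v_i\le\varepsilon$. We obtain, a.e. on $[0,T)$,

$$\frac{d}{dt}\Phi(v_i)\le S\varphi(v_i),\qquad k_i\ge\bar k\ \Rightarrow\ \frac{d}{dt}\Phi(v_i)\le-\frac{\omega\rho_*}{2\Gamma_i}\,\dot k_i. \tag{19}$$

If $k_i(t)>\bar k$, integrate the second inequality from the first time at which $k_i\ge\bar k$. At that time $k_i=\max(\bar k,k_i(0))$. Since $0\le\Phi(v_i)\le\Phi(P)$, we get

$$k_i(t)-k_i(0)\le G_i:=\bar k+\frac{2\Gamma_i\Phi(P)}{\omega\rho_*}. \tag{20}$$

This bound is trivial if $k_i(t)\le\bar k$.

*Step 3: a bound on the peaks.* Let $T=+\infty$, $j\ge1$, $t\in[j,j+1]$ and $\tau\in[j-1,j]$. Since $\varphi$ is non-decreasing, $\Phi(v)\le P\varphi(v)$ for $v\le P$. The first inequality in (19) then gives

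$$\Phi(v_i(t))\le P\varphi(v_i(\tau))+S\int_{j-1}^{j+1}\varphi(v_i).$$

Averaging over $\tau$ yields $\max_{[j,j+1]}\Phi(v_i)\le(P+S)\int_{j-1}^{j+1}\varphi(v_i)$. By (20), $\int_0^\infty\varphi(v_i)\le G_i/\Gamma_i$. The sum over $j\ge0$ is therefore at most $\Phi(P)+2(P+S)G_i/\Gamma_i$. ◁

**Proof of Theorem 1:** Let $C$ be given by Lemma 1, and let $[0,t_{\max})$ be the maximal interval of existence of the solution. Define $M$ as in the lemma, with $v_i(t)=V_i(t)$ for $i=1,\dots,N$.

Fix $t<t_{\max}$. By (5), $\dot V_0\le0$ at almost every time in $[0,t]$ at which $V_0>M(t)$. Also $V_0(0)\le R\le M(t)$. Hence (13) gives $V_0(t)\le M(t)$, so $U(t)\le M(t)$. Since $g$ is non-decreasing, (4) now implies (14). Lemma 1 gives (9) and

$$U(t)\le C(R) \tag{21}$$

on $[0,t_{\max})$.

It follows that $U(t)$ and $|z(t)|$ are both bounded by

$$C(R)+\sum_{i=1}^N\Big(|z_i(0)|+\ln\big(k_i(0)+C(R)\big)\Big).$$

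This quantity is continuous in $(\xi(0),z(0),\|d\|_\infty)$. The radius of the set in (A1) is a finite, non-decreasing function of $M$, so it has a continuous majorant. This proves (10), and hence $t_{\max}=+\infty$.

The second estimate in (7) now follows from Lemma 1. It implies $\Phi(V_i(t))\to0$, which is the first estimate in (7).

Next we prove (8). Put $m=\max(\varepsilon+1,\mu(\|d\|_\infty))$. If $U(0)\le m$, then $U(t)\le C(m)$ for all $t$ by (21).

Suppose instead that $U(0)>m$, so that $R=U(0)>1$. Call an interval $[j,j+1]$ *bad* if one of $V_1,\dots,V_N$ exceeds $\varepsilon+1$ on it. By (7), there are at most $NC(R)/\Phi(\varepsilon+1)$ bad intervals. For $r\ge0$ define

$$\eta(r)=\min_{1\le v\le C(r)}\rho_0(v),\qquad T(r)=\Big(1+\frac{NC(r)}{\Phi(\varepsilon+1)}\Big)\Big(1+\frac{C(r)}{\eta(r)}\Big).$$

The function $T$ is continuous and non-decreasing.

Divide $\mathbb R_+$ into consecutive blocks of $\lceil C(R)/\eta(R)\rceil$ unit intervals. Some block contains no bad interval and ends at a time $t_1\le T(R)$. On this block, (5) gives $\dot V_0\le-\eta(R)$ a.e. on $\{V_0>m\}$. By (13) and (21), $V_0(t_1)\le m$, and so $U(t_1)\le m$.

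Applying (21) to the solution restarted at $t_1$ gives $U(t)\le C(m)$ for $t\ge t_1$. For $t\le t_1$ we have $U(t)\le C(R)\le R\,C(R)\exp(T(R)-t)$. Thus (8) holds in all cases with

$$\beta(r)=r\,C(r)\exp(T(r)),\qquad \gamma(s)=C\big(\max(\varepsilon+1,\mu(s))\big).$$

To prove (11), take $\ell>\max(L_1,\dots,L_N,\mu(L_d))$. For almost all large $t$, (5) and (21) show that $V_0>\ell$ implies $\dot V_0\le-\min_{[\ell,\ell+C(R)]}\rho_0<0$. Then (13) gives $L_0\le\ell$.

Finally, suppose that the inequality in (4) holds whenever $V_i>0$, that $L_i>0$, and that (12) fails. The gain $k_i$ converges, and $\limsup U=\max_jL_j$. By continuity of the data and monotonicity of $\mu$ and $g$, there are $\nu\in(0,L_i)$ and $\eta>0$ such that, for almost all large $t$,

$$|V_i(t)-L_i|\le\nu\ \Rightarrow\ \dot V_i(t)\le-\eta.$$

Also $V_i(t)\le L_i+\nu$ for large $t$. Now (13) gives $L_i\le L_i-\nu$, which is impossible. ◁

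**Corollary 1:** *All conclusions of Theorem 8 in [1] hold for arbitrary $\rho\in K_\infty$, without a linear lower bound near zero. In addition, there is a continuous, non-decreasing $C$ such that every solution of (1) with bounded inputs satisfies*

$$\sum_{j=0}^\infty\ \max_{j\le\tau\le j+1}\big((V(\tau)-\varepsilon)^+\big)^2\le2C(R),\qquad \exp(z(t))-\exp(z(0))\le C(R)\quad(t\ge0),$$

*where $R=\max\big(\varepsilon+1,\,V(0),\,a\|(d,\theta)\|_\infty^2\big)$.*

**Proof:** Regard $(d,\theta)$ as the input, and take

$$N=1,\quad V_0\equiv0,\quad \varphi(r)=(r-\varepsilon)^+,\quad g\equiv1,\quad \Lambda=1+\kappa,\quad \alpha=1/\Lambda,\quad \mu(s)=as^2.$$

Then (2) implies (4). Since $h=\rho$ tends to $+\infty$, we have $J(s/h(r))=0$ for large $r$, so (G) holds. Theorem 1 gives global existence, the two displayed estimates, and estimates (79), (82) and (83) of [1].

The remaining estimates, (80) and (81) of [1], follow as they do there, from the comparison lemma [8, Lemma 2.14]. For every $\rho\in K_\infty$ it supplies $\sigma\in KL$ and $\bar\gamma\in K_\infty$ such that, for non-negative absolutely continuous $v$ and constant $\eta\ge0$,

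$$\dot v\le-\rho(v)+\eta\ \text{ a.e.}\quad\Rightarrow\quad v(t)\le\sigma(v(0),t)+\bar\gamma(\eta).$$

The function $\chi$ is continuous, non-decreasing in its first two arguments and non-increasing in the third. Since $z$ is non-decreasing,

$$V(t)\le\sigma(V(0),t)+\bar\gamma\big(\chi(\|d\|_\infty,\|\theta\|_\infty,\exp(z(0)))\big).$$

Restarting this estimate at times tending to $+\infty$ gives

$$\limsup_{t\to+\infty}V(t)\le\bar\gamma\Big(\chi\big(\limsup_{t\to+\infty}|d(t)|,\ \limsup_{t\to+\infty}|\theta(t)|,\ \lim_{t\to+\infty}\exp(z(t))\big)\Big).$$

If $\rho(s)\ge cs$ for all $s\ge0$ and some $c>0$, direct integration gives $\sigma(s,t)=s\exp(-ct)$ and $\bar\gamma(s)=s/c$. ◁

# 4) The Need of the Growth Condition

We first construct a system that attains (4) up to constant factors. By a partition of unity, there are locally Lipschitz functions $A_1,A_2$ on $[\varepsilon,+\infty)\times\mathbb R_+$ with

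$$\tfrac12\alpha(k)g(r)\le A_1(r,k)\le\alpha(k)g(r),\qquad \alpha(k)\Lambda(k)\rho(r)\le A_2(r,k)\le2\alpha(k)\Lambda(k)\rho(r).$$

Let $n=N$, $D=\mathbb R$, $V_i=\xi_i^2$ and $r_i=\max(\xi_i^2,\varepsilon)$. Consider (3) with

$$\dot\xi_i=\frac{\xi_i}{2r_i}\big(d\,A_1(r_i,k_i)-A_2(r_i,k_i)\big). \tag{22}$$

For $V_i\ge\varepsilon$ we have $\dot V_i=dA_1(V_i,k_i)-A_2(V_i,k_i)$. The system is therefore admissible with $V_0\equiv0$ and $\mu(s)=s$.

**Theorem 2 (Necessity of the growth condition):** *If (G) fails, then system (3), (22) has a solution, corresponding to a constant input, along which $V_1$ increases to $+\infty$ on its maximal interval of existence.*

*Consequently, if $N=1$ or (R) holds, the following are equivalent:*

*(a) Condition (G) holds.*

*(b) Every solution of every admissible system is bounded whenever its input is bounded.*

*(c) Every admissible system satisfies all conclusions of Theorem 1.*

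**Proof:** If (G) fails, there are $s,\delta>0$ and $r_0>\varepsilon$ such that $J(s/h(r))\ge\delta E(r)$ for all $r\ge r_0$. Put

$$I(k)=\int_0^k\alpha(v)\,dv,\qquad \Omega=\{(r,k):r>r_0,\ k>0,\ I(k)<\delta E(r)\}.$$

The set $\Omega$ is open and non-empty. Every $(r,k)\in\Omega$ satisfies

$$\Lambda(k)<s/h(r). \tag{23}$$

Otherwise, monotonicity of $\Lambda$ would give $J(s/h(r))\le I(k)<\delta E(r)$. By (23), $A_2(r,k)\le2s\,\alpha(k)g(r)$ on $\Omega$.

Choose $d\equiv4s+2\Gamma_1/\delta$. Take an initial state with $(V_1,k_1)\in\Omega$ and $\xi_i=0$ for $i\ge2$. The components with $i\ge2$ remain constant. While $(V_1,k_1)\in\Omega$, we have

$$\dot V_1\ge\frac{\Gamma_1}{\delta}\,\alpha(k_1)g(V_1)>0,$$

$$\frac{d}{dt}\big(\delta E(V_1)-I(k_1)\big)=\varphi(V_1)\Big(\frac{\delta\dot V_1}{g(V_1)}-\Gamma_1\alpha(k_1)\Big)\ge0.$$

Hence $(V_1,k_1)$ stays in $\Omega$, and $V_1$ is increasing.

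If $V_1$ were bounded, (23) would bound $k_1$, and the solution would exist on $\mathbb R_+$. But $\dot k_1\ge\Gamma_1\varphi(r_0)>0$ would then make $k_1$ unbounded. So $V_1\to+\infty$.

This proves (b)⇒(a). Theorem 1 is (a)⇒(c), and (10) gives (c)⇒(b). ◁

The same system shows that the summability in (7) is the most that can be said about the rate of convergence.

**Proposition 1 (Sharpness of the peak estimate):** *Let $p_j\in[0,1/2]$, $j\ge0$, satisfy $\sum_j\Phi(\varepsilon+p_j)<+\infty$. Then system (3), (22) has a bounded solution, corresponding to a bounded input, with $\max_{[j,j+1]}V_1=\varepsilon+p_j$ for all $j$.*

**Proof:** Prescribe $V_1(t)=\varepsilon+(p_j-|t-j-\tfrac12|)^+$ on $[j,j+1]$. Put $\xi_1=\sqrt{V_1}$ and $\xi_i=0$ for $i\ge2$, and let the gains follow their update laws. The total increase of $k_1$ is $2\Gamma_1\sum_j\Phi(\varepsilon+p_j)$, so $(V_1,k_1)$ stays in a compact set. The input $d=(\dot V_1+A_2(V_1,k_1))/A_1(V_1,k_1)$ is therefore bounded, and it generates this solution. ◁

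With one gain, a sparse sequence of levels with strong dissipation can stop the state. With two gains, one subsystem can keep its gain small and take the lead only near those levels. The next example uses this.

**Example 1 (Assumption (R) cannot be omitted for $N=2$):** Let $\Delta(r)$ be the distance from $r$ to $\{2^j:j\ge1\}$. Take

$$\varepsilon=\Gamma_1=\Gamma_2=1,\qquad \alpha\equiv1,\qquad \Lambda(k)=1+k,\qquad g(r)=\exp(r^2),\qquad \varphi=(g-g(1))^+.$$

Let $\rho=hg$, where $h=1$ on $[0,1]$ and

$$h(r)=r^{-1}+(1-\Delta(r))^+\big(r^{-1/2}-r^{-1}\big)\qquad(r\ge1).$$

Then $E(r)\asymp r$ and $J(s/h(2^j))\le s\,2^{j/2}$, so (G) holds. With $V_i=\xi_i^2$, $V_0\equiv0$, $r_i=\max(V_i,1)$ and $d\in\mathbb R^2$, the equations

$$\dot\xi_i=\frac{\xi_i}{2r_i}\big(d_i\,g(U)-(1+k_i)\rho(r_i)\big),\qquad i=1,2,$$

define an admissible system.

The solution of $\dot\tau=g(\tau)$, $\tau(0)=3$, escapes in finite time. Up to that time prescribe $\xi_i=\sqrt{V_i}$, where

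$$V_i=\tau-e_i(\tau),\qquad e_1=\min\big(1,(4-\Delta)^+\big),\qquad e_2=\min\big(1,(\Delta-4)^+\big),$$

and let $k_i(0)=1$. Since $\min(e_1,e_2)=0$, we have $U=\tau$.

The update law gives $dk_i/d\tau\le g(V_i)/g(\tau)$. This ratio is at most $1$, and it equals $\exp(1-2\tau)$ where $e_i=1$. Hence $k_1\le\tau$. Also $k_2=O(\ln\tau)$, because $e_2<1$ only where $\Delta<5$.

The prescribed trajectory is generated by

$$d_i=\frac{dV_i}{d\tau}+(1+k_i)\,h(V_i)\,\frac{g(V_i)}{g(\tau)}.$$

The first term has modulus at most $2$. The second term is bounded in each of the following cases.

- For $i=2$, it is $O(\tau^{-1/2}\ln\tau)$.
- For $i=1$ and $\Delta(\tau)\le3$, it is at most $(1+\tau)\exp(1-2\tau)$.
- For $i=1$ and $\Delta(\tau)>3$, we have $h(V_1)=1/V_1$, so it is at most $(1+\tau)/(\tau-1)$.

Thus a bounded input causes finite escape although (G) holds. ◁

# 5) Exact Thresholds in Adaptive Control

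Two consequences of (6) help in applying the results. First, if $h$ is bounded and $\int_0^\infty\alpha<+\infty$, then $J$ is bounded, and (G) reduces to the Osgood-type condition

$$\int_\varepsilon^{+\infty}\frac{\varphi(r)}{g(r)}\,dr=+\infty.$$

Second, (G) can always be achieved by changing the update rate alone. Since $E(j+1)\ge\varphi(j)/g(j+1)$, it suffices that $\varphi(j)\ge j\,g(j+1)J(j/h(j+1))$ for all integers $j>\varepsilon$.

**Example 2 (The update law of [1] with a state-dependent perturbation):** Let $\varphi(r)=(r-\varepsilon)^+$, and suppose that (4) takes the form

$$\dot V_i\le-V_i+\frac{\mu(|d|)\,U^p}{(1+k_i)^q},\qquad p\ge0,\ q>0.$$

Inequality (2) corresponds to $N=1$ and $p=0$. Here $\Lambda(k)=1/\alpha(k)=(1+k)^q$ and $h(r)=r^{1-p}$, so (R) holds.

For $p\le1$, the numerator in (G) is bounded and $E\to+\infty$. For $p>1$, substitute $x=sr^{p-1}$ in

$$J(x)\asymp\begin{cases}x^{(1-q)/q},&q<1,\\ \ln x,&q=1,\\ 1,&q>1,\end{cases}\qquad\quad E(r)\asymp\begin{cases}r^{2-p},&p<2,\\ \ln r,&p=2,\\ 1,&p>2.\end{cases}$$

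By Theorem 2, for every $N$, all admissible systems satisfy the conclusions of Theorem 1 if and only if

$$p\le2\quad\text{and}\quad p<1+q. \qquad ◁$$

**Example 3 (Decentralized control without nonlinear damping):** Consider the plant

$$\dot w=f_0(w,y,d),\qquad \dot y_i=b_i(w,y,d)\,u_i+f_i(w,y,d),\quad i=1,\dots,N,$$

where $y_i,u_i\in\mathbb R$ and the vector $w$ is not measured. Suppose that, for some $p\ge1$ and unknown constants $b_0,\eta,\theta>0$,

$$b_i\ge b_0,\qquad |f_i|\le\theta(1+|d|)(1+|w|+|y|)^p\quad(i\ge1),\qquad w'f_0\le-\eta|w|^2+\theta\big(|y|^2+|d|^2\big).$$

Each controller measures only its own output and is linear in it:

$$u_i=-(1+\exp(z_i))^q\,y_i,\qquad \dot z_i=\Gamma_i\exp(-z_i)\big((y_i^2-\varepsilon)^+\big)^m,\qquad q>0,\ m\ge1. \tag{24}$$

Take $V_i=y_i^2$ and $V_0=\eta|w|^2/(4N\theta)$. If $V_0>\max(V_1,\dots,V_N,|d|^2)$, then $\theta(|y|^2+|d|^2)\le\eta|w|^2/2$, and so $\dot V_0\le-\eta V_0$. If $V_i>\varepsilon$, then $U>\varepsilon$, and for a suitable constant $c_1$,

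$$\dot V_i\le c_1(1+|d|)\,U^{(p+1)/2}-2b_0(1+k_i)^qV_i.$$

The closed loop is thus admissible with

$$\alpha\equiv1,\quad \Lambda(k)=(1+k)^q,\quad \rho(r)=2b_0r,\quad g(r)=r^{(p+1)/2},\quad \mu(s)=c_1(1+s)+s^2.$$

Assumption (R) holds, and $J(x)=(x^{1/q}-1)^+$. We have $E(r)\asymp r^{m-(p-1)/2}$ if this exponent is positive, and $E(r)=O(\ln r)$ otherwise. Hence (G) is equivalent to

$$p<1+\frac{2mq}{1+q}. \tag{25}$$

Under (25), Theorem 1 gives p-UBIBS, p-IOS and $\limsup_{t\to+\infty}|y_i(t)|\le\sqrt\varepsilon$ for all values of the unknown constants.

If (25) fails, consider the plant $\dot y_1=u_1+\tfrac12 d\,|y_1|^{p-1}y_1$, with any other components decoupled and at rest. It belongs to the class with $b_0=1$, and it satisfies $\dot V_1=d\,g(V_1)-\Lambda(k_1)\rho(V_1)$. The proof of Theorem 2 gives an unbounded solution under a constant input. So (25) is the exact range of the controller (24) for this class of plants. ◁

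**Notes and comments**

- The closest earlier result is Theorem 8 in [1]. Its version with linear dissipation is Theorem 2 in [3]. Step 2 of Lemma 1 adapts the argument of [1], which separates small gains from large ones.

- Later work extends DADS to unknown input coefficients [4] and to partial-state feedback without small-gain conditions [5, 6]. These designs use one gain and dominate the state-dependent terms by nonlinear damping. The new elements here are the exact criterion (G) and its validity for several gains under (R). We do not claim to recover the backstepping constructions or the explicit, tunable estimates of [4, 5, 6].

- In [1, 6], convergence to the deadzone comes from Barbălat's lemma. Karafyllis and Chaillet [9] showed that a one-sided bound on the derivative suffices in that lemma. Step 3 of Lemma 1 is a quantitative use of the same idea. Chaillet, Karafyllis and Wang [7] obtain uniform convergence for a DADS example in a range of parameter values. Estimate (7) has no restriction on the size of the inputs, but it limits the number and height of the peaks rather than the times at which they occur.

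- Monotone high-gain adaptation with a deadzone is the basis of $\lambda$-tracking [10, 11]. Decentralized high-gain adaptation is studied in [12]. Integration with respect to the gain is a classical device in universal stabilization [13, 14], and maxima of Lyapunov functions are standard for interconnections [15]. Step 1 of Lemma 1 combines the last two ideas by charging each increase of the running maximum to the gain of the subsystem that causes it.

- An exact criterion for $N\ge2$ without (R) is not obtained here. Example 1 shows that it must differ from (G).
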